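\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{parskip}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\def\BB{\mathbb{B}}
\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\sgn{{\rm sgn}}
\def\d{{\rm d}}
\def\1{\mbox{1\hspace{-.25em}I}}
\def\qed{\hfill$\square$}

\begin{document}

\title{On Sharp Non Asymptotic Distribution Bounds for Poisson Integrals
with Bounded Jumps and for the MME}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The method of moments estimator (MME) of a scalar parameter of $n$
inhomogeneous Poisson processes is a monotone function of the centered integral
$S$ of a test function $g$. Three bounds on the law of $S$ are proved. They hold
for every $n$ and need no Cram\'er condition. Let $\sigma^2$ be the variance of
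$S$ and let $a,b\geq0$. First, if $-a\leq g\leq b$, the distribution function of
$S$ lies between the shifts by $\pm(a+b)$ of its signed root Gaussian
approximation. This gives a stochastic expansion of the MME in one exactly
Gaussian variable, with no exceptional set. Second, if $g\leq b$, then
$\Pb(S\geq x)$ is at most the interpolated tail of the centered Poisson law with
jump $b$ and variance $\sigma^2$. This holds for all $x$ if $g\geq0$, and for
$x\geq5\sigma$ in general. The bound is attained at the atoms of that law, where
it is the exact form of Bennett's inequality for Poisson integrals. Third, in
the same two cases $\Pb(S\geq\sigma z+b(z^2+2)/6)\leq1-\Phi(z)$, for $z\geq0$
and $z\geq5$ respectively. The number $(z^2+2)/6$ is optimal for each $z$.
\end{abstract}
\noindent MSC 2020 Classification: 62M05, 60E15, 62E17, 60G55.

\bigskip
\noindent {\sl Key words}: \textsl{Poisson process, method of moments, non
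asymptotic expansions, Bennett inequality, quantile coupling, Cornish--Fisher
expansion.}

\section{Introduction}

Suppose that a parameter $\vartheta$ is estimated from $n$ independent
inhomogeneous Poisson processes by matching the empirical mean of a test
function $g$ with its expectation. The resulting {\it method of moments
estimator} (MME) $\check\vartheta_n$ is a monotone function of the centered
stochastic integral $S$ of $g$, and under regularity conditions it is
asymptotically normal \cite{DGK18}. For a fixed $n$ one would like to replace
this limit statement by inequalities with known constants.

This is the program of Chernoyarov, Dabye, Diop and Kutoyants \cite{CDDK}. With
Burnashev's method of good sets they obtained non asymptotic expansions of the
MME and of its moments. Their result for the distribution function, which is
what tests and confidence limits require, is of a different kind. It is an
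Edgeworth expansion under a Cram\'er type condition, with a remainder
$o(n^{-1/2})$ which is not evaluated for finite $n$.

We give bounds on the distribution function which are valid for all $n$. Let
$\sigma^2$ be the variance of $S$, let $\Phi$ be the standard Gaussian
distribution function, $\bar\Phi=1-\Phi$, and let $a,b\geq0$. There are three
results.

{\it Two-sided bound.} Let $I(x)$ be the Chernoff exponent of $S$ and
$r(x)=\sgn(x)\sqrt{2I(x)}$. If $-a\leq g\leq b$, then for all $x$
\begin{align}
\label{1}
\Phi\bigl(r(x-a-b)\bigr)\leq\Pb(S<x)\leq\Pb(S\leq x)\leq\Phi\bigl(r(x+a+b)\bigr).
\end{align}

{\it Exact upper bound.} Let $g\leq b$ with $b>0$, and let $N$ be a Poisson
variable with mean $\Lambda=\sigma^2/b^2$. Let $k\geq1$ be an integer and
$x=b(k-\Lambda)$. If $g\geq0$, or if $x\geq5\sigma$, then
\begin{align}
\label{2}
\Pb(S\geq x)\leq\Pb(N\geq k).
\end{align}
Equality holds for $g\equiv b$. For non integer $k>0$ the same bound holds with
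the incomplete gamma function on the right.

{\it Expansion of the quantiles.} Let $g\leq b$. If $g\geq0$ and $z\geq0$, or if
$z\geq5$, then
\begin{align}
\label{3}
\Pb\Bigl(S\geq\sigma z+b\,\frac{z^2+2}{6}\Bigr)\leq\bar\Phi(z).
\end{align}

The shift $a+b$ in \eqref{1} cannot be multiplied by a universal constant less
than one. The number $(z^2+2)/6$ in \eqref{3} cannot be reduced for any $z$. For
signed $g$ a restriction on $x$ is necessary: the smallest constant which can
replace $5$ in the condition $x\geq5\sigma$ lies in $[2,5]$. We do not determine
it.

Inequalities of the form \eqref{1} are known for particular laws. The binomial
case is due to Zubkov and Serov \cite{ZS13}, who completed the work of Alfers
and Dinges \cite{AD84}. For the Poisson, gamma and negative binomial laws see
\cite{HT12}, \cite{Sh13}, \cite{H16}. For general sums the shifted signed root
appears in \cite{GHT12} as an asymptotic approximation. The related quantile
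couplings are Tusn\'ady's lemma for the symmetric binomial law \cite{BM89} and
its general versions \cite{MZ12}, which hold in a moderate deviation zone with
unspecified constants. Inequality \eqref{1} holds on the whole line for every
intensity and every bounded $g$. We also prove it, with a doubled shift, for all
sums of independent bounded variables.

The problem behind \eqref{2} goes back to Bennett \cite{B62}, whose inequality
bounds $\Pb(S\geq x)$ by the Chernoff estimate of $\Pb(N\geq k)$. Talagrand
\cite{T95} studied the factor lost in such estimates. The theorem of Bentkus
\cite{B04} gives \eqref{2} with an additional factor $e^2/2$; see also Pinelis
\cite{P14}. Bounds which approach the Gaussian tail up to additional error terms
were obtained in \cite{FGL15} and \cite{AM22}. These works treat independent
sums or martingales, for which \eqref{2} is false in general (see Section 6).
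For Poisson integrals \eqref{2} shows that no factor and no error term is
needed. Similarly, Bernstein's inequality states that
$\Pb(S\geq\sigma z+bz^2/6)\leq e^{-z^2/2}$, and by \eqref{3} a further shift of
$b/3$ turns $e^{-z^2/2}$ into $\bar\Phi(z)$. Finite sample confidence intervals
of asymptotically Gaussian width for a bounded mean have recently been obtained
from other statistics \cite{MRSWW}, \cite{MR26}, \cite{LOOT}. Our object is the
law of the sum itself. To our knowledge \eqref{1}--\eqref{3} are new.

Two known ideas enter the proofs. We compare two tail probabilities by
differentiating them along an exponential family, as was done for the binomial
law in \cite{AD84}, \cite{ZS13}. In our case the derivative is not explicit, but
it is an explicit factor times the Laplace transform of an overshoot, and the
overshoot is at most one jump. For negative jumps we use the ideas of Stein's
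method, namely the zero bias identity and the concentration inequality approach
(see \cite{CGS11}).

\section{Method of Moments Estimator}

Let $X_1,\ldots,X_n$ be independent Poisson processes on an interval ${\cal T}$
with intensity function $\lambda(\vartheta,t)$, $\vartheta\in[\alpha,\beta]$.
The true value is $\vartheta_0$, and $\Pb$, $\Ex$ refer to it. As in \cite{CDDK}
put
\[
m(\vartheta)=\int_{\cal T}g(t)\lambda(\vartheta,t)\,\d t,\qquad
\bar m_n=\frac1n\sum_{j=1}^n\int_{\cal T}g(t)\,\d X_j(t).
\]
We assume throughout that
\[
\int_{\cal T}|g(t)|\lambda(\vartheta_0,t)\,\d t<\infty,\qquad
0<v=\int_{\cal T}g(t)^2\lambda(\vartheta_0,t)\,\d t<\infty .
\]
In statements about the MME we also assume that $m$ is continuous and strictly
increasing. Let $G$ be its inverse, continued by $\alpha$ to the left of
$m(\alpha)$ and by $\beta$ to the right of $m(\beta)$. The MME is
$\check\vartheta_n=G(\bar m_n)$. Put
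\[
S=n\bigl(\bar m_n-m(\vartheta_0)\bigr),\qquad \sigma^2=\Ex S^2=nv .
\]
For $\alpha<\vartheta<\beta$ and $x=n(m(\vartheta)-m(\vartheta_0))$ we have
\begin{align}
\label{2-1}
\{\check\vartheta_n\geq\vartheta\}=\{S\geq x\},\qquad
\{\check\vartheta_n>\vartheta\}=\{S>x\}.
\end{align}
Hence every bound on the law of $S$ is a bound on the law of the MME.

Let $\nu$ be the image of $n\lambda(\vartheta_0,t)\d t$ under $g$, restricted to
$\mathbb{R}\setminus\{0\}$. Then $\mu(\d y)=\sigma^{-2}y^2\nu(\d y)$ is a
probability measure. Introduce
\begin{align*}
K(u)&=\ln\Ex e^{uS}=\int\left(e^{uy}-1-uy\right)\nu(\d y),\\
I(x)&=\sup_u\,[ux-K(u)],\qquad r(x)=\sgn(x)\sqrt{2I(x)}\in[-\infty,\infty].
\end{align*}
The functions
\[
e_1(t)=\frac{e^t-1}{t},\qquad
e_2(t)=\frac{e^t-1-t}{t^2}=\int_0^1(1-s)e^{ts}\,\d s
\]
are increasing and convex. Here and below removable singularities, in particular
those at $b=0$, are filled in by continuity. Put $K_y(u)=\sigma^2u^2e_2(uy)$.
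Then
\begin{align}
\label{2-2}
K(u)=\int K_y(u)\,\mu(\d y),\qquad
K_y(u)\ \mbox{is nondecreasing in $y$ for $u\geq0$}.
\end{align}
The Legendre transform of $K_b$ is Bennett's exponent
\[
I_b(x)=\frac{\sigma^2}{b^2}\,h\Bigl(\frac{bx}{\sigma^2}\Bigr),\qquad
h(t)=(1+t)\ln(1+t)-t .
\]
We shall use two standard inequalities (see \cite{BLM13}, Chapter 2):
\begin{align}
\label{2-3}
h(t)\geq\frac{3t^2}{6+2t}\quad(t\geq0),\qquad
I_b\Bigl(\sigma z+\frac{bz^2}{6}\Bigr)\geq\frac{z^2}{2}\quad(z\geq0).
\end{align}

The following models are taken from \cite{CDDK}.

\begin{example}{\rm
Let $\lambda(\vartheta,t)=2\sin(2\pi t+\vartheta)+3$ on $[0,1]$, where
$0<\alpha<\beta<\pi/2$, and let $g(t)=\cos(2\pi t)$. Then
$m(\vartheta)=\sin\vartheta$, $v=3/2$ and $a=b=1$. By \eqref{1}, every quantile
of $\bar m_n$ is known to within $2/n$.}
\end{example}

\begin{example}{\rm
Let $\lambda(\vartheta,t)=\vartheta f(t)+\lambda_0$ on $[0,\tau]$, where $f>0$
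is integrable and $\alpha,\lambda_0>0$. The maximum likelihood estimator
$\hat\vartheta_n$ is not explicit, but the log-likelihood is concave. Hence for
$\alpha<\vartheta<\beta$ we have $\{\hat\vartheta_n\geq\vartheta\}=\{S\geq x\}$
with
\[
g(t)=\frac{f(t)}{\vartheta f(t)+\lambda_0}\in[0,1/\vartheta],\qquad
x=n(\vartheta-\vartheta_0)\int_0^\tau g(t)f(t)\,\d t .
\]
So \eqref{1}--\eqref{3} bound the law of this estimator too.}
\end{example}

\begin{example}{\rm
Let $\lambda(\vartheta,t)=Ae^{-t^2/(2\vartheta^2)}$ on $\mathbb{R}$, where
$A,\alpha>0$, and let $g(t)=t^2$. This function is unbounded, but \eqref{3}
applies to $-g$ with $b=0$. For $\alpha<\vartheta<\vartheta_0$ it gives
\[
\Pb(\check\vartheta_n\leq\vartheta)\leq\bar\Phi(z)\qquad\mbox{whenever}\qquad
z=\sqrt{n/v}\,\bigl(m(\vartheta_0)-m(\vartheta)\bigr)\geq5 .
\]}
\end{example}

\section{Stochastic expansion}

Fix $x$ and consider the tail probability under the exponentially tilted law,
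\[
F(u)=\Ex\left[e^{uS-K(u)};\,S\geq x\right],\qquad F(0)=\Pb(S\geq x),\qquad
0\leq F\leq1 .
\]
Let $\BB_x(y)=\{\min(S,S+y)<x\leq\max(S,S+y)\}$ be the event that one more jump
of size $y$ carries $S$ across the level $x$. On this event the overshoot
$S+y-x$ lies between $0$ and $y$.

\begin{lemma}
\label{L1}
Let $g$ be bounded from above. For $u\geq0$, and for all real $u$ if $g$ is
bounded,
\begin{align}
\label{3-1}
F'(u)=e^{ux-K(u)}w(u),\qquad
w(u)=\int|y|\,\Ex\left[e^{u(S+y-x)};\,\BB_x(y)\right]\nu(\d y).
\end{align}
In particular,
\begin{align}
\label{3-2}
\Ex[S;\,S\geq x]=w(0)=\int|y|\,\Pb\bigl(\BB_x(y)\bigr)\,\nu(\d y).
\end{align}
\end{lemma}
{\bf Proof.} The Mecke formula (\cite{LP18}, Theorem 4.1) gives
\begin{align}
\label{3-3}
\Ex\,Sf(S)=\int y\,\Ex\left[f(S+y)-f(S)\right]\nu(\d y)
\end{align}
for bounded measurable $f$. It also gives it for $f(s)=e^{us}\1_{\{s\geq x\}}$
with $u$ as in the statement, since all the integrals converge absolutely. We
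have $K'(u)=\int y(e^{uy}-1)\nu(\d y)$, so for this $f$
\[
e^{K(u)}F'(u)=\Ex\,(S-K'(u))f(S)
=\int y\,\Ex\,e^{u(S+y)}\left(\1_{\{S+y\geq x\}}-\1_{\{S\geq x\}}\right)\nu(\d y).
\]
The difference of the indicators equals $\sgn(y)$ on $\BB_x(y)$ and zero
elsewhere. \qed

\begin{theorem}
\label{T1}
Let $-a\leq g\leq b$, where $a,b\geq0$, and put $L=a+b$. Then for all $n$ and
all real $x$
\begin{align}
\label{3-4}
\Phi\bigl(r(x-L)\bigr)\leq\Pb(S<x)\leq\Pb(S\leq x)\leq\Phi\bigl(r(x+L)\bigr).
\end{align}
The statement becomes false if $L$ is replaced by $cL$ with a constant
$c\in(0,1)$.
\end{theorem}
{\bf Proof.} The last inequality is the first one for $-g$ and $-x$. So we have
to show that $F(0)\leq\bar\Phi(r(x'))$, where $x'=x-L$. The end points of the
support of $S$ are $x_\pm=K'(\pm\infty)$. If $x'\geq x_+$, then $F(0)=0$. If
$x'<x_-$, then $r(x')=-\infty$. If $x'=x_-$, then
\[
\Pb(S<x)\geq\Pb(S=x_-)=\lim_{u\to-\infty}e^{K(u)-ux_-}=e^{-I(x_-)}
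\geq\Phi\bigl(r(x_-)\bigr).
\]

Let now $x_-<x'<x_+$, and let $\hat u$ solve $K'(\hat u)=x'$. Put
\[
V(u)=K(u)-ux'+I(x'),\qquad D(u)=\Phi\left(\sgn(u-\hat u)\sqrt{2V(u)}\right).
\]
The function $V$ is strictly convex and $V(\hat u)=V'(\hat u)=0$. Hence $D$
increases from $0$ to $1$, and $D(0)=\bar\Phi(r(x'))$. With a constant $C>0$,
\[
D'(u)=C\,e^{ux'-K(u)}j(u),\qquad j(u)=\frac{|V'(u)|}{\sqrt{2V(u)}},
\]
and $j$ is continuous and positive.

We claim that $e^{ub}/j(u)$ is nondecreasing. For $u\neq\hat u$
\[
b-(\ln j)'=\frac{W}{2VV'},\qquad W=2bVV'+(V')^2-2VV''.
\]
Further, $W(\hat u)=0$ and
\[
W'=2b(V')^2+2V\,(bK''-K''')\geq0,
\]
because $bK''(u)-K'''(u)=\int(b-y)y^2e^{uy}\nu(\d y)\geq0$. Therefore
$WV'\geq0$, which proves the claim.

The overshoot in \eqref{3-1} is at least $-a$, so $e^{ua}w(u)$ is nondecreasing
too. Consequently
\[
\frac{F'(u)}{D'(u)}=C^{-1}\,e^{ua}w(u)\,\frac{e^{ub}}{j(u)}
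\]
is nondecreasing. Thus $(F-D)'$ changes sign at most once, from minus to plus,
and $F-D$ does not exceed the larger of its limits at $\pm\infty$. The limit at
$+\infty$ is at most $0$, since $F\leq1$. For $u<0$ we have
$F(u)\leq1/\Ex e^{u(S-x)}$, which tends to $0$ as $u\to-\infty$ because
$\Pb(S<x)>0$. Hence $F(0)\leq D(0)$.

For the last assertion take $g\equiv1$, $a=0$, $b=1$, $\sigma^2=\Lambda\to0$ and
$x=-\Lambda$. Then $\Pb(S>x)\leq\Lambda$. On the other hand
$I(x+c)=c\ln(c/\Lambda)-c+\Lambda$, so that
$\bar\Phi(r(x+c))=\Lambda^{c+o(1)}$. \qed

Denote by $r_1$ the function $r$ for $n=1$, so that $r(x)=\sqrt n\,r_1(x/n)$. It
is nondecreasing, and strictly increasing where it is finite. For real $z$ let
$Q(z)$ be the unique $x$ with $r_1(x-0)\leq z\leq r_1(x+0)$. The function $Q$
does not depend on $n$. For bounded $g$ it is analytic near zero, and
\[
Q(z)=\sqrt v\,z+\frac{z^2}{6v}\int_{\cal T}g(t)^3\lambda(\vartheta_0,t)\,\d t
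+\ldots
\]
Put $\Psi(z)=G(m(\vartheta_0)+Q(z))$.

\begin{theorem}
\label{T2}
Let $-a\leq g\leq b$, where $a,b\geq0$, and let the probability space carry a
uniform variable independent of the observations. For every $n$ there is a
variable $\xi_n\sim{\cal N}(0,1)$ such that with probability one
\begin{align}
\label{3-5}
\bar m_n=m(\vartheta_0)+Q\Bigl(\frac{\xi_n}{\sqrt n}\Bigr)+\frac{\rho_n}{n},
\qquad|\rho_n|\leq a+b .
\end{align}
For all real $z$ we have $-az^2/4\leq Q(z)-\sqrt v\,z\leq bz^2/4$. If moreover
$\dot m\geq\kappa>0$ on $[\alpha,\beta]$, then with probability one
\begin{align}
\label{3-6}
\check\vartheta_n=\Psi\Bigl(\frac{\xi_n}{\sqrt n}\Bigr)+\frac{R_n}{n},
\qquad|R_n|\leq\frac{a+b}{\kappa}.
\end{align}
\end{theorem}
{\bf Proof.} Let $F_S$ be the distribution function of $S$ and let $U$ be the
uniform variable. Then
$\xi_n=\Phi^{-1}\bigl((1-U)F_S(S-0)+UF_S(S)\bigr)$ is standard Gaussian. By
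\eqref{3-4} we have $r(S-L)\leq\xi_n\leq r(S+L)$, which gives \eqref{3-5}. The
function $G$ is Lipschitz with constant $1/\kappa$, so \eqref{3-6} follows.

To bound $Q$ take $n=1$. Replacing $g$ by $-g$ if necessary, we may assume that
$z\geq0$. By \eqref{2-2}, $I(x)\geq I_b(x)$ for $x\geq0$, and \eqref{2-3} gives
$Q(z)\leq\sigma z+bz^2/6$. For the lower bound we use $K(u)\geq K_{-a}(u)$,
$u\geq0$. If $a=0$, it gives $r(x)\leq x/\sigma$ for $x\geq0$. If $a>0$ and
$t=ax/\sigma^2\in[0,1)$, it gives
\[
r(x)\leq\frac\sigma a\sqrt{2h(-t)}\leq\frac{2\sigma}{a}\left(1-\sqrt{1-t}\right).
\]
The second inequality is obtained by integrating
$-\ln(1-t)\leq2((1-t)^{-1/2}-1)$. In both cases $r(x)<z$ for
$x<\sigma z-az^2/4$. \qed

Unlike the expansion in \cite{CDDK}, the representation \eqref{3-6} needs no
good set, and its variable is exactly Gaussian. It also bounds all the moments
at once. By Minkowski's inequality, for all $n$ and $p\geq1$
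\[
\left|\left(\Ex|\check\vartheta_n-\vartheta_0|^p\right)^{1/p}
-\Bigl(\int\left|\Psi(z/\sqrt n)-\vartheta_0\right|^p\d\Phi(z)\Bigr)^{1/p}\right|
\leq\frac{a+b}{\kappa n}.
\]

The same proof works for the classical method of moments.

\begin{proposition}
\label{P1}
Let $S=Y_1+\ldots+Y_n$ be non degenerate, where the $Y_i$ are independent and
centered, and each of them takes values in an interval of length $L$. Define $r$
from $K(u)=\ln\Ex e^{uS}$ as above. Then \eqref{3-4} holds with $2L$ in place of
$L$.
\end{proposition}
{\bf Proof.} Let $Y_i'$ be independent copies of the $Y_i$, and put
$S_i=S-Y_i+Y_i'$ and $k_i(u)=\ln\Ex e^{uY_i}$. The derivative $F'(u)$ is the sum
of the covariances of $Y_i$ and $\1_{\{S\geq x\}}$ under the tilted law. Writing
each covariance by means of an independent copy, we get $F'(u)=e^{ux-K(u)}w(u)$
with
\[
w(u)=\sum_{i=1}^n\Ex\left[(Y_i-Y_i')\,e^{u(S-x+Y_i')-k_i(u)};\,S_i<x\leq S\right].
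\]
On this event $Y_i'\leq S-x+Y_i'<Y_i$. The tilted mean $k_i'(u)$ lies in the
same interval of length $L$. Hence $e^{uL}w(u)$ is nondecreasing. Further,
$k_i''$ and $k_i'''$ are central moments of the tilted law, so $K'''\leq LK''$
and $e^{uL}/j(u)$ is nondecreasing. The rest of the proof of Theorem \ref{T1}
applies with $x'=x-2L$. \qed

\section{Exact bound on the distribution function}

In this section we use only the variance $\sigma^2$ and an upper bound $b\geq0$
of $g$. For $x>-\sigma^2/b$ (for all $x$ if $b=0$) put
\[
H_-=\int_{-\infty}^0e^{ux-K_b(u)}\d u,\qquad
H_+=\int_0^\infty e^{ux-K_b(u)}\d u,\qquad
\Pi_b(x)=\frac{H_-}{H_-+H_+}.
\]
For $x\leq-\sigma^2/b$ put $\Pi_b(x)=1$. We have $\Pi_0(x)=\bar\Phi(x/\sigma)$.
For $b>0$ the substitution $s=\Lambda e^{ub}$ gives
\begin{align}
\label{4-1}
\Pi_b(x)=\frac1{\Gamma(k)}\int_0^\Lambda s^{k-1}e^{-s}\,\d s,\qquad
\Lambda=\frac{\sigma^2}{b^2},\quad k=\Lambda+\frac xb .
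\end{align}
If $k$ is a positive integer, this is $\Pb(N\geq k)$ for a Poisson variable $N$
with mean $\Lambda$.

\begin{theorem}
\label{T3}
Let $g\leq b$, where $b\geq0$. Suppose that $g\geq0$, or that $x\geq5\sigma$.
Then for all $n$
\begin{align}
\label{4-2}
\Pb(S\geq x)\leq\Pi_b(x).
\end{align}
Equality holds if $g\equiv b>0$ and $k$ in \eqref{4-1} is a positive integer.
The condition $x\geq5\sigma$ cannot be replaced by $x\geq c\sigma$ with $c<2$.
\end{theorem}

In the second case $g$ need not be bounded from below. The constant $5$ comes
from the following elementary inequality.

\begin{lemma}
\label{L2}
Let $z\geq5$, $q\geq0$ and $0\leq p\leq\ln(1+2z^2)$. Then
\begin{align}
\label{4-3}
z^2\left[e_2(p)-e_2(-q)\right]\geq\frac43\,e_1(p)\,
\min\Bigl\{\Bigl(p+\frac{3q}2\Bigr)e_1(p),\,2\Bigr\}.
\end{align}
\end{lemma}
{\bf Proof.} Let $p\geq1$. Since $e_2(-q)\leq1/2$ and $e_1(p)=1+pe_2(p)$, it is
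enough to show that
\[
e_2(p)\Bigl(1-\frac{8p}{3z^2}\Bigr)\geq\frac12+\frac8{3z^2}.
\]
The right side is less than $0.607$. The left side is at least
$0.718\cdot0.85$ for $p\in[1,1.4]$ and at least $0.84\cdot0.78$ for
$p\in[1.4,2]$. For $p\geq2$ it is at least $1.09\cdot0.58$, because
$p/z^2\leq(\ln51)/25$. All three products exceed $0.61$.

Let $p\leq1$. We may take $z=5$. Put $q_*=\frac23(2/e_1(p)-p)\in(0,\frac43]$.
The left side of \eqref{4-3} is increasing and concave in $q$. The right side is
affine on $[0,q_*]$ and constant afterwards. So only $q=0$ and $q=q_*$ have to
be checked. We use $e_2(p)\geq\frac12+\frac p6+\frac{p^2}{24}$.

For $q=0$ the inequality follows from $\frac{25}6>\frac43(e-1)^2$. For $q=q_*$
note that $q_*\geq\frac43(1-p)$, because $1/e_1(p)\geq1-p/2$. Since
$\frac12-e_2(-\frac43)>0.16$, concavity gives
$\frac12-e_2(-q_*)\geq0.16(1-p)$. Hence the left side of \eqref{4-3} is at least
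\[
25\Bigl[\frac p6+\frac{p^2}{24}+0.16(1-p)\Bigr]\geq4+p^2
\geq\frac83\Bigl(1+\frac p2+\frac{p^2}4\Bigr)\geq\frac83\,e_1(p).
\]
This is the right side at $q=q_*$. \qed

{\bf Proof of Theorem \ref{T3}.} We may assume that $x>-\sigma^2/b$. Put
$P=\Pb(S\geq x)$, $T=S-x$ and $w_0=w(0)$. Define the mean negative overshoot
$\eta\geq0$ by
\begin{align}
\label{4-4}
\eta\,w_0=\int_{y<0}|y|\,\Ex\left[\,|y|-T;\ 0\leq T<|y|\,\right]\nu(\d y).
\end{align}
If $w_0=0$, the integral vanishes by \eqref{3-2} and we put $\eta=0$. Denote by
$\langle\cdot\rangle_-$ and $\langle\cdot\rangle_+$ the averages over $u<0$ and
$u>0$ with the densities $e^{ux-K_b(u)}/H_-$ and $e^{ux-K_b(u)}/H_+$.

{\it Step 1. Upper bound on $P$.} For $u<0$ put
$\gamma=\gamma(u)=(1-e^{ub})/b$. Then $0<\gamma\leq|u|$ and
$K_b'(u)=-\sigma^2\gamma$. For $s\geq x$ we have
$\int_{-\infty}^0(s-K_b'(u))e^{us-K_b(u)}\d u=1$. Therefore
\[
P=\int_{-\infty}^0e^{ux-K_b(u)}\,\Ex\left[(S+\sigma^2\gamma)f(T)\right]\d u,
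\qquad f(t)=e^{ut}\1_{\{t\geq0\}}.
\]
Let $\bar f(t)=(1-e^{ut})\1_{\{t\geq0\}}$. By \eqref{3-2} and \eqref{3-3},
\[
\Ex\left[(S+\sigma^2\gamma)f(T)\right]=w_0+
\int\Ex\left[y^2\gamma f(T)-y\bigl(\bar f(T+y)-\bar f(T)\bigr)\right]\nu(\d y).
\]
Consider the expression in the last square brackets.
\begin{itemize}
\item If $T<0$, it equals $-y\bar f(T+y)\leq0$.
\item If $T\geq0$ and $T+y\geq0$, it equals
$y^2e^{uT}[\gamma-(1-e^{uy})/y]$. This is at most $0$, since $(1-e^{uy})/y$
decreases in $y$ and $y\leq b$.
\item If $0\leq T<-y$, it equals $y^2\gamma e^{uT}-|y|(1-e^{uT})$. This is at
most $\gamma|y|(|y|-T)$, since $1-e^{uT}\geq|u|Te^{uT}\geq\gamma Te^{uT}$.
\end{itemize}
Hence
\begin{align}
\label{4-5}
P\leq w_0H_-\bigl(1+\eta\langle\gamma\rangle_-\bigr).
\end{align}

{\it Step 2. Lower bound on $1-P$.} By \eqref{3-1}, $w$ is the Laplace transform
of a measure of mass $w_0$ whose first moment is at least $-\eta w_0$. Jensen's
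inequality gives $w(u)\geq w_0e^{-\eta u}$ for $u\geq0$. Put $\Delta=K_b-K$,
which is nonnegative for $u\geq0$ by \eqref{2-2}. Then
\begin{align}
\label{4-6}
1-P\geq\int_0^\infty F'(u)\,\d u
\geq w_0H_+\bigl\langle e^{\Delta(u)-\eta u}\bigr\rangle_+
\geq w_0H_+\bigl(1+\langle\Delta\rangle_+-\eta\langle u\rangle_+\bigr).
\end{align}
The bound \eqref{4-2} is equivalent to $P/H_-\leq(1-P)/H_+$. By \eqref{4-5} and
\eqref{4-6} it follows from
\begin{align}
\label{4-7}
\langle\Delta\rangle_+\geq\eta\bigl(\langle u\rangle_++\langle\gamma\rangle_-\bigr).
\end{align}
If $g\geq0$, then $\eta=0$ and \eqref{4-2} is proved. From now on
$z=x/\sigma\geq5$ and $P>0$. Then $w_0\geq xP>0$.

{\it Step 3. Bound on the overshoot.} We show that
\begin{align}
\label{4-8}
\eta\leq\int_{y<0}c(|y|)\,\mu(\d y),\qquad
c(\ell)=\min\Bigl\{b+\frac{3\ell}2,\ \frac{2\sigma^2}{x}\Bigr\}.
\end{align}
For $t\geq0$ put $\chi_\ell(t)=(1-t/\ell)_+$. Let
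$A(y)=\Ex[\chi_{|y|}(T);\,T\geq0]$ for $y<0$, and $A(y)=0$ for $y>0$. Then
$A\leq P$ and $\eta=\sigma^2w_0^{-1}\int A\,\d\mu$. Put also
$B_y(t)=\Pb(\BB_{x+t}(y))/|y|$. Formula \eqref{3-2} at the level $x+t$ gives
\begin{align}
\label{4-9}
\int B_y(t)\,\mu(\d y)=\frac{\Ex[S;\,S\geq x+t]}{\sigma^2}\leq\frac{w_0}{\sigma^2},
\qquad t\geq0 .
\end{align}
Call a negative jump $y=-\ell$ {\it small} if $b+3\ell/2\leq2\sigma^2/x$, and
{\it large} otherwise. Put $\epsilon_y=2$ for large jumps and $\epsilon_y=0$ for
all other $y$. For a small jump define the measure
\[
\tau_y(\d t)=\ell\,\delta_0(\d t)+\chi_\ell\bigl((t-b)_+\bigr)\,\d t
\qquad\mbox{on }[0,\infty).
\]
Its mass is $b+3\ell/2$. For all other $y$ put $\tau_y=0$. We claim that for all
nonzero $y,y'\leq b$
\begin{align}
\label{4-10}
A(y)+A(y')\leq(\epsilon_y+\epsilon_{y'})P
+\int B_{y'}\,\d\tau_y+\int B_y\,\d\tau_{y'} .
\end{align}
This is clear if one of the jumps is large or if both are positive. In the
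remaining cases we use that $\int B_{y'}\,\d\tau_y=\Ex\,\tau_y(J)/|y'|$, where
$J=(\min(T,T+y'),\max(T,T+y')]$. It suffices to compare the variables under the
expectations on the event $T\geq0$.

If $y=-\ell$ is small and $0<y'\leq b$, then
\[
\frac{\tau_y\bigl((T,T+y']\bigr)}{y'}\geq\chi_\ell\bigl((T+y'-b)_+\bigr)
\geq\chi_\ell(T).
\]
If $y=-\ell$ and $y'=-\ell'$ are both small, then
\[
\frac{\tau_y\bigl((T-\ell',T]\bigr)}{\ell'}\geq
\frac{\ell}{\ell'}\,\1_{\{T<\ell'\}}+\bigl(1-\chi_{\ell'}(T)\bigr)\chi_\ell(T).
\]
Add the same inequality with $\ell$ and $\ell'$ exchanged. The product
$\chi_\ell(T)\chi_{\ell'}(T)$ is at most $\1_{\{T<\min(\ell,\ell')\}}$, and
$\ell/\ell'+\ell'/\ell\geq2$. So the sum is at least
$\chi_\ell(T)+\chi_{\ell'}(T)$, and \eqref{4-10} is proved.

Integrate \eqref{4-10} with respect to $\mu(\d y)\mu(\d y')$. Using \eqref{4-9}
and $P\leq w_0/x$ we obtain
\[
\int A\,\d\mu\leq\frac{w_0}{\sigma^2}
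\int\Bigl(\epsilon_y\frac{\sigma^2}{x}+\tau_y\bigl([0,\infty)\bigr)\Bigr)\mu(\d y),
\]
which is \eqref{4-8}.

{\it Step 4. The case $x>b/2$.} On $u<0$ the function $\gamma$ decreases and
$e^{-K_b}$ increases. Hence
\[
\langle\gamma\rangle_-\leq\int_{-\infty}^0\gamma(u)\,xe^{ux}\,\d u=\frac1{x+b}.
\]
By \eqref{2-2} we have $\Delta\geq\int_{y<0}(K_b-K_y)\,\mu(\d y)$ for $u\geq0$.
In view of \eqref{4-8}, inequality \eqref{4-7} will follow if
$\langle R\rangle_+\geq0$ for each $\ell>0$, where
\[
R(u)=K_b(u)-K_{-\ell}(u)-c(\ell)\Bigl(u+\frac1{x+b}\Bigr).
\]
Regard $R$ as a function of $s=K_b'(u)\in[0,\infty)$. It is convex, because
\[
\frac{\d}{\d u}\,\frac{R'(u)}{K_b''(u)}
=e^{-ub}\Bigl[\Bigl(1+\frac b\ell\Bigr)\left(1-e^{-u\ell}\right)
+\frac{b\,c(\ell)}{\sigma^2}\Bigr]\geq0 .
\]
It is negative at $s=0$. Hence, if it is nonnegative at $s=x$, it is nonnegative
for all $s\geq x$. Since $\langle K_b'\rangle_+=x+1/H_+>x$, Jensen's inequality
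then gives $\langle R\rangle_+\geq0$. So it remains to show that $R(u_*)\geq0$,
where $K_b'(u_*)=x$.

Put $p=u_*b$, $q=u_*\ell$ and $t=b/x<2$. Then
\[
x=\sigma^2u_*e_1(p),\qquad p=\ln(1+tz^2)\leq\ln(1+2z^2).
\]
If $t\geq1$, then $u_*b\geq\ln(1+z^2)$. If $t<1$, then
$u_*x=t^{-1}\ln(1+tz^2)\geq\ln(1+z^2)$. Thus $u_*(x+b)\geq\ln26>3$, and
\[
R(u_*)\geq\frac{z^2}{e_1(p)^2}\left[e_2(p)-e_2(-q)\right]
-\frac43\min\Bigl\{p+\frac{3q}2,\ \frac2{e_1(p)}\Bigr\}.
\]
This is nonnegative by Lemma \ref{L2}.

{\it Step 5. The case $x\leq b/2$.} Here Chebyshev's inequality $P\leq z^{-2}$
is enough. Put $s=x/b\leq1/2$. In \eqref{4-1} we have
$\Lambda=s^2/z^2\leq0.01$ and $k=s+\Lambda\leq1.02\,s<1$. Since
$\Gamma(k+1)\leq1$ and $s^s\geq e^{-1/e}$,
\[
\Pi_b(x)\geq\frac{e^{-\Lambda}\Lambda^k}{\Gamma(k+1)}
\geq0.99\,(s/z)^{2.04s}\geq0.46\,z^{-1.02}\geq z^{-2}.
\]
This completes the proof of \eqref{4-2}.

{\it Step 6. Optimality.} If $g\equiv b$, then $S=b(N-\Lambda)$, which gives the
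case of equality. Recall the Edgeworth expansion for lattice laws (see
\cite{Pe75}). As $\Lambda\to\infty$, uniformly in integer $k$, with
$t=(k-\Lambda)/\sqrt\Lambda$,
\begin{align}
\label{4-11}
\Pb(N\geq k)&=\bar\Phi(t)+\frac{t^2+2}{6\sqrt\Lambda}\,\Phi'(t)+o(\Lambda^{-1/2}),\\
\Pb(N\leq k)&=\Phi(t)+\frac{4-t^2}{6\sqrt\Lambda}\,\Phi'(t)+o(\Lambda^{-1/2}).
\nonumber
\end{align}
Let $0<z<2$. Take a large $\Lambda$ for which $\Lambda-z\sqrt\Lambda$ is an
integer, and let $g\equiv-\ell$, $S=-\ell(N-\Lambda)$. By the second formula
$\Pb(S\geq z\sigma)>\bar\Phi(z)$. This probability does not depend on $\ell$,
while $\Pi_b(z\sigma)\to\bar\Phi(z)$ as $\ell\to\infty$ for any fixed $b$. So
\eqref{4-2} fails at $x=z\sigma$. \qed

By \eqref{2-1}, the theorem states for the MME that
\[
\Pb(\check\vartheta_n\geq\vartheta)\leq
\Pi_b\bigl(n\,(m(\vartheta)-m(\vartheta_0))\bigr),\qquad\alpha<\vartheta<\beta,
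\]
if $0\leq g\leq b$, or if $g\leq b$ and
$m(\vartheta)-m(\vartheta_0)\geq5\sqrt{v/n}$.

\begin{example}{\rm
Let $b=1$, $\sigma=5$ and $x=25$. Over all intensities and all $g\leq1$ with
this variance, the largest value of $\Pb(S\geq x)$ is exactly
$\Pb(N\geq50)\approx7.0\cdot10^{-6}$, where $\Ex N=25$. The bound with the
factor $e^2/2$ is about $2.6\cdot10^{-5}$, and Bennett's bound is about
$6.4\cdot10^{-5}$.}
\end{example}

\section{Expansion of the quantiles}

We now express Theorem \ref{T3} through the Gaussian law.

\begin{theorem}
\label{T4}
Let $g\leq b$, where $b\geq0$. Suppose that $g\geq0$ and $x,z\geq0$, or that
$x\geq5\sigma$ and $z\geq5$. Then for all $n$
\begin{align}
\label{5-1}
&\Pb\Bigl(S\geq x+\frac b3\Bigr)\leq\bar\Phi\left(\sqrt{2I_b(x)}\right),\\
\label{5-2}
&\Pb\Bigl(\bar m_n\geq m(\vartheta_0)+z\sqrt{\frac vn}+\frac{b\,(z^2+2)}{6n}\Bigr)
\leq\bar\Phi(z).
\end{align}
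If $b>0$, then for each fixed $z$ the number $(z^2+2)/6$ in \eqref{5-2} cannot
be replaced by a smaller one, even for $g\equiv b$.
\end{theorem}
{\bf Proof.} For $b=0$ this is Theorem \ref{T3}. Let $b>0$ and put
$\Lambda=\sigma^2/b^2$, $k=\Lambda+x/b\geq\Lambda$ and $\omega(t)=t-1-\ln t$.
For $0<t\leq1$ define
\[
E(t)=\frac1{\Gamma(k+\frac13)}\int_0^{kt}s^{k-2/3}e^{-s}\,\d s
-\bar\Phi\left(\sqrt{2k\,\omega(t)}\right).
\]
Since $k\,\omega(\Lambda/k)=I_b(x)$, we have
$E(\Lambda/k)=\Pi_b(x+b/3)-\bar\Phi(\sqrt{2I_b(x)})$. By Theorem \ref{T3} it is
enough to show that $E\leq0$.

With some positive constants $C_1,C_2$,
\[
E'(t)=t^{k-2/3}e^{-kt}\left[C_1-C_2\sqrt{\zeta(t)}\right],\qquad
\zeta(t)=\frac{(1-t)^2}{t^{2/3}\,\omega(t)} .
\]
We have $\omega(t)=t\,h(1/t-1)$, so \eqref{2-3} gives
$\omega(t)\geq3(1-t)^2/(4t+2)$. Therefore on $(0,1)$
\[
(\ln\zeta)'(t)=\frac{1-t}{t\,\omega(t)}-\frac{4t+2}{3t(1-t)}\leq0 .
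\]
Thus $E'$ changes sign at most once, from minus to plus, and
$E\leq\max\{E(+0),E(1)\}$. Clearly $E(+0)=0$. By the theorem of Chen and Rubin
\cite{CR86}, the median of the gamma law with shape $s>0$ and unit scale exceeds
$s-\frac13$. Hence $E(1)<0$, and \eqref{5-1} is proved. Taking
$x=\sigma z+bz^2/6$ and using \eqref{2-3} we obtain \eqref{5-2}.

Let $c<(z^2+2)/6$ and $g\equiv b$. Let $\Lambda\to\infty$ along values for which
$\Lambda+z\sqrt\Lambda+c$ is an integer. By \eqref{4-11},
\[
\Pb(S\geq\sigma z+cb)=\bar\Phi(z)
+\Bigl(\frac{z^2+2}6-c\Bigr)\frac{\Phi'(z)}{\sqrt\Lambda}+o(\Lambda^{-1/2}),
\]
which eventually exceeds $\bar\Phi(z)$. \qed

The threshold in \eqref{5-2} is the two-term Cornish--Fisher expansion for the
counting statistic $g\equiv b$, with continuity correction. In the stated range
it is an upper bound for the quantile in every model, with no remainder term.
For $z=0$ and $0\leq g\leq b$ we get $\Pb(S\geq b/3)\leq1/2$. This extends to
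Poisson integrals the classical bound $1/3$ on the excess of the Poisson median
over the mean \cite{CR86}.

\section{Discussion}

The proofs use only the measure $\nu$. They therefore apply without change to
Poisson processes on any space and to observations with different intensities.

The results have some limitations. The remainder in \eqref{3-5} is of order
$1/n$. This order cannot be improved for general bounded $g$, since $\bar m_n$
may live on a lattice of step $b/n$. Under a Cram\'er condition and for large
$n$, Edgeworth expansions remain more precise in the center of the distribution.
The bound \eqref{4-2} is shown to be attained only for integer $k$. For signed
$g$ its validity in the range $2\sigma\leq x<5\sigma$ is open.

Unlike Theorem \ref{T1}, Theorem \ref{T3} does not carry over to sums of
independent variables. Take $b=1$, a small $\sigma^2=\Lambda$ and $x=1-\Lambda$.
A single centered variable with the values $x$ and $-\Lambda/x$ has variance
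$\Lambda$. It equals $x$ with probability $\Lambda/(1-\Lambda+\Lambda^2)$, which
is greater than $\Pi_1(x)=1-e^{-\Lambda}$.

\end{document}
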